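# The action time of null controls for time-delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for how long a scalar $L^2$ control must be switched on to bring a spectrally controllable linear time-delay system to rest. Lengths are infima over controls, in the worst case over null controllable states. For retarded and neutral systems we prove that the length of the closed support equals the exponential type of the characteristic determinant. For point delays the same holds for the measure of the set where the control is nonzero. For distributed delays this measure can be smaller. We compute it for non-degenerate retarded systems with square-root singularities and commensurate break points. We also show that it is zero for retarded systems with an invertible leading delay term and Baire generic kernels supported away from that delay.

## 1 Introduction

A controllable linear system of ordinary differential equations can be brought to rest in an arbitrarily short time. For time-delay systems this is no longer so, and the length of the control interval has been studied together with controllability itself. A control may pause, however, so this length need not be the time during which the actuator works.

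We consider the single-input systems
$$
\dot z(t)-A_{-1}\dot z(t-1)=Lz_t+bu(t),\qquad Lf=\int_{-1}^0\big[A_2(\theta)f'(\theta)+A_3(\theta)f(\theta)\big]d\theta, \tag{1}
$$
where $z(t)\in\mathbb R^n$, $z_t(\theta)=z(t+\theta)$, $b\ne0$ and $A_2,A_3\in L^2(-1,0)$. This form of $L$ includes point delays. The characteristic matrix is
$$
\Delta(\lambda)=\lambda I-\lambda e^{-\lambda}A_{-1}-L(e^{\lambda\cdot}I),
$$
and $\alpha\in[0,n]$ denotes the exponential type of $\det\Delta$. The system is spectrally controllable if
$$
\operatorname{rank}(\Delta(\lambda);\,b)=n\quad\text{for all }\lambda\in\mathbb C. \tag{2}
$$

Condition (2) is necessary for exact null controllability. Its sufficiency for classes of retarded systems was proved by Colonius [5] and by Olbrot and Pandolfi [11]. Rabah and Sklyar [13] found the critical time of exactly controllable neutral systems, which is $n$ for one input. Barkhayev [2] described the null controls of $\dot z(t)=Az(t-1)+bu(t)$ on intervals slightly longer than $n$. In these works the control may act on the whole interval.

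Barkhayev, Rabah and Sklyar [3] approached null controllability through a moment problem and the completeness of eigenvectors. For the exponents given by $\lambda e^\lambda=a$ they wrote down biorthogonal functions in $L^2(0,T)$ that vanish on $(1,T-1)$. This suggests a question that seems not to have been asked: *how small can the set of times be on which a null control is switched on?* For ordinary differential equations with bounded controls, the corresponding problem is known as maximum hands-off control [10].

The answer depends on whether one measures the closed support of $u$ or the set $\{u\neq0\}$. We denote the resulting worst-case lengths by $\bar\ell$ and $\ell$. No bound is imposed on the size of the control. For spectrally controllable systems we prove the following.

* Always $\bar\ell=\alpha$ (Theorem 1).
* For arbitrary point delays $\ell=\alpha$. The same holds for piecewise smooth kernels under a non-degeneracy condition (Theorem 2).
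* For non-degenerate retarded systems with square-root singularities and commensurate break points, $\ell$ is given by the degree of an explicit greatest common divisor (Theorem 3).
* For retarded systems of the form studied in [3], with an invertible leading matrix, generic kernels give $\bar\ell=n$ and $\ell=0$ (Theorem 4).

For example, consider
$$
\dot z(t)=z(t-1)+c\int_{-1}^0|\theta|^{1/2}z(t+\theta)\,d\theta+u(t). \tag{3}
$$
If $c=0$, there is a state whose null controls all act on sets of measure at least $1$, however long the horizon. If $c\ne0$, all states can be steered to zero in a fixed time by controls that vanish outside one open set of arbitrarily small measure.

Theorem 1 is related to Landau's density theorem [8] and to its extension by Olevskii and Ulanovskii [12] to compact spectra and biorthogonal families of moderate growth. Those results concern separated real frequencies, whereas the zeros of $\det\Delta$ may be multiple, may cluster, and need not lie in a strip. We keep Landau's idea of comparing dimensions and combine it with a determinant estimate. The counting in Lemma 2 follows Tamari's argument for amenable groups [14]. Successive correction on small sets goes back to Menshov; for related uses see [1] on gradients and [4] on Riesz potentials. Step 4 of Theorem 3 is a periodic version of the approximation property of fractional operators [6, 7].

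Section 2 contains the definitions and a reduction to a scalar problem. Section 3 treats closed supports, and Section 4 gives the lower bound for $\ell$. Section 5 constructs controls on small sets and ends with examples.

## 2 Preliminaries

As in [3], we write (1) as $\dot x=\mathcal Ax+\mathcal Bu$ in $M_2=\mathbb R^n\times L^2(-1,0;\mathbb R^n)$, with state $x(t)=(z(t)-A_{-1}z(t-1),z_t)$. Controls are real, compactly supported $L^2$ functions. We write $|E|$ for Lebesgue measure and $\|\cdot\|$ for the $L^2$ norm. Elements of $L^2(E)$ are extended by zero.

**Definition 1.** A control supported in $[0,\infty)$ is a *null control* for $x_0\in M_2$ if the corresponding trajectory vanishes for large $t$. The set of states that have a null control is denoted by $F$.

For an exactly null controllable system $F=M_2$. We do not need to assume this.

**Definition 2.** The *action time* and the *closed action time* of (1) are
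$$
\ell=\sup_{x_0\in F}\inf_u|\{t:u(t)\ne0\}|,\qquad \bar\ell=\sup_{x_0\in F}\inf_u|\operatorname{supp}u|,
$$
where $u$ runs over the null controls for $x_0$.

Here the set and the horizon may depend on the state. Our upper bounds hold in a stronger form.

**Definition 3.** The system *admits universal sets of measure $m$* if there is $T_1$ with the following property. For all $T_0,\varepsilon>0$ there is an open set $E\subset(0,T_0+T_1)$ with $|E|<m+\varepsilon$ such that every state null controllable at time $T_0$ is steered to zero at time $T_0+T_1$ by a control from $L^2(E)$.

This property implies $\ell\le m$.

Let $\hat u(\lambda)=\int e^{-\lambda t}u(t)\,dt$. Then $\Delta=\hat P$ for a matrix distribution $P$ supported in $[0,1]$. Its convolution determinant $p$ satisfies $\hat p=\det\Delta$.

Since $\lambda^{-1}\Delta(\lambda)\to I$ as $\operatorname{Re}\lambda\to+\infty$, we can fix $\omega>0$ such that $|\hat p(\lambda)|\ge|\lambda|^n/2$ for $\operatorname{Re}\lambda\ge\omega$. The convex hull of $\operatorname{supp}p$ is $[0,\alpha]$, and convolution with $p$ is bounded from $H^n(\mathbb R)$ to $L^2(\mathbb R)$.

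For a control $u$ define $\phi_u$ by $\hat\phi_u=\hat u/\hat p$ in $\operatorname{Re}\lambda>\omega$. By the Paley–Wiener theorem, $\phi_u$ vanishes to the left of $\operatorname{supp}u$, and
$$
p*\phi_u=u,\qquad \|e^{-\omega t}\phi_u\|_{H^n}\le C\|e^{-\omega t}u\|. \tag{4}
$$
We call two controls *equivalent*, $u\sim v$, if $\hat u-\hat v$ vanishes at the zeros of $\hat p$, counting multiplicities. This relation is preserved under weak limits in $L^2$ of a bounded interval.

**Lemma 1.**

(a) *$u\sim v$ if and only if $u-v=p*\phi$ with a compactly supported $\phi\in H^n$.*

(b) *Equivalent controls supported in $[0,T]$, applied to the same state, give the same $x(t)$ for $t\ge T+n$. If (2) holds, every null control for the zero state is equivalent to $0$.*

(c) *Let $\tau\in\mathbb R$ and $\varepsilon>0$. There is a linear map $\Pi$ on the controls supported in $(-\infty,\tau]$ such that*
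$$
\Pi u\sim u,\qquad \operatorname{supp}\Pi u\subset[\tau,\tau+\alpha+\varepsilon],\qquad\|\Pi u\|\le C\|e^{-\omega t}u\|.
$$
*If $A_{-1}=0$, then $\Pi$ is compact on $L^2(\tau',\tau)$ for every $\tau'<\tau$.*

*Proof.* (a) If $(\hat u-\hat v)/\hat p$ is entire, it has exponential type by Lindelöf's theorem. It is square integrable on $\operatorname{Re}\lambda=\omega$, so $\phi_{u-v}$ has compact support. The converse is clear.

(b) The solution starting from rest with control $u$ is $z=(\operatorname{adj}P)b*\phi_u$. If $u\sim0$ is supported in $[0,T]$, then so is $\phi_u$, by Titchmarsh's theorem. Hence $z=0$ after $T+n-1$, and the first assertion follows by linearity.

Assume (2) and let $\hat p(\lambda_0)=0$. Then $\Delta(\lambda_0)$ has rank $n-1$, and $b\notin\operatorname{Im}\Delta(\lambda_0)=\operatorname{Ker}\operatorname{adj}\Delta(\lambda_0)$. If $z$ has compact support, the identity $\hat z=(\operatorname{adj}\Delta)b\,\hat u/\hat p$ shows that $\hat u/\hat p$ has no pole at $\lambda_0$.

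(c) Take a smooth $\chi$ equal to $1$ for $t\le\tau$ and to $0$ for $t\ge\tau+\varepsilon$. Put
$$
\Pi u=u-p*(\chi\phi_u)=p*((1-\chi)\phi_u).
$$
The first expression vanishes after $\tau+\alpha+\varepsilon$, and the second before $\tau$. The estimate follows from (4).

We also have $\Pi u=\chi\,(p*\phi_u)-p*(\chi\phi_u)$. If $A_{-1}=0$, then $\hat p(i\xi)=(i\xi)^n+o(|\xi|^n)$. Thus, on bounded intervals, convolution with $p-\delta^{(n)}$ is compact from $H^n$ to $L^2$. So is the commutator of $\chi$ and $\partial^n$. ∎

In particular, $\ell\le\bar\ell\le\alpha$.

**Remark 1.** Assume (2), and let $f$ be a control supported in $(-\infty,\tau]$. Apply $-f$ starting from rest. By Lemma 1 the state reached at time $\tau$ lies in $F$, and the controls that then bring it to rest are exactly the $u\sim f$ supported in $[\tau,\infty)$. Hence $\inf|\operatorname{supp}u|\le\bar\ell$ and $\inf|\{u\ne0\}|\le\ell$ over these $u$.

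## 3 The moment problem and the closed action time

We use the Cartwright–Levinson theorem [9, Lectures 16–17] in the following form. Let an entire function of exponential type be polynomially bounded on the imaginary axis, with indicator diagram a segment of length $\alpha$. Then its nonzero zeros $\mu_k$, counted with multiplicities, satisfy
$$
\#\{k:|\mu_k|\le R\}=\frac{\alpha}{\pi}R+o(R),\qquad \sum_k\frac{|\operatorname{Re}\mu_k|}{|\mu_k|^2}<\infty. \tag{5}
$$
We apply it to $\hat p(\omega-\mu)$, whose zeros satisfy $\operatorname{Re}\mu_k>0$.

**Theorem 1.** *If the system (1) is spectrally controllable, then $\bar\ell=\alpha$.*

*Proof.* Suppose that $\bar\ell<\alpha$.

*Step 1.* Let $E\subset[0,\infty)$ be a finite union of compact intervals with rational endpoints and $|E|<\alpha$, and let $C\in\mathbb N$. Consider the set of $f\in L^2(-\alpha-1,0)$ equivalent to some $u\in L^2(E)$ with $\|u\|\le C$. This set is closed, convex and symmetric. By Remark 1, these countably many sets cover $L^2(-\alpha-1,0)$. By Baire's theorem one of them contains a ball centered at $0$. We fix its $E$.

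By Lemma 1(c), every control $f$ supported in $(-\infty,0]$ is now equivalent to some $u\in L^2(E)$ with $\|u\|\le C\|e^{-\omega t}f\|$. Let $y$ be a linear combination of functions $t^je^{-\lambda t}$, where $\lambda$ is a zero of $\hat p$ of multiplicity greater than $j$. Then $\int fy=\int uy$, whence
$$
\|e^{\omega t}y\|_{L^2(-\infty,0)}\le C\|y\|_{L^2(E)}.
$$
Choose $T$ with $E\subset[0,T]$, put $E'=T-E$, and replace $y(t)$ by $e^{\omega(T-t)}y(T-t)$. We obtain
$$
\|y\|_{L^2(T,\infty)}\le C\|y\|_{L^2(E')} \tag{6}
$$
on the span of the functions $t^je^{-\mu_kt}$, with $j$ less than the multiplicity of $\mu_k$.

*Step 2.* Define $r=r(R)>0$ by $r^2=\sum_{|\mu_k|\le R}\operatorname{Re}\mu_k$. By (5) and dominated convergence, $r=o(R)$. At most $r$ terms of this sum exceed $r$. Let $Y_R\subset L^2(0,\infty)$ be the part of the above span with $|\mu_k|\le R$ and $\operatorname{Re}\mu_k\le r$. Then $\dim Y_R=\alpha R/\pi+o(R)$. We claim that
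$$
|y(t)|\le e^{R|\operatorname{Im}t|+o(R)},\qquad y\in Y_R,\quad \|y\|=1, \tag{7}
$$
uniformly in $y$ and in $t$ from any bounded subset of $\mathbb C$.

Put $B(s)=\prod(s+\mu_k)/(s-\bar\mu_k)$, the product being over the exponents of $Y_R$. The rational function $B\hat y$ has poles only in the right half-plane, and $|B|=1$ on the imaginary axis. It is therefore the Laplace transform of a unit vector of $L^2(-\infty,0)$. Hence $|B(s)\hat y(s)|\le|2\operatorname{Re}s|^{-1/2}$ for $\operatorname{Re}s<0$.

Write $y(t)=\frac1{2\pi i}\oint\hat y(s)e^{st}ds$ over the boundary of the rectangle $-2r\le\operatorname{Re}s\le0$, $|\operatorname{Im}s|\le R+r$. On its right side $\int|\hat y|\,|ds|=O(\sqrt R)$. On the other three sides $|s+\mu_k|\ge r$, so
$$
|B(s)|^{-1}\le\prod\big(1+2\operatorname{Re}\mu_k/r\big)\le e^{2r}.
$$
Thus $\oint|\hat y|\,|ds|=e^{o(R)}$, and (7) follows.

*Step 3.* Choose $\eta>0$ and a finite union $E''$ of disjoint compact intervals, containing $E'$ in its interior, such that $(1+\eta)|E''|<\alpha$. Put $R'=(1+\eta)R$. Let $Y'_R$ consist of the $y\in Y_R$ that vanish at all zeros of $\sin R't$ in $E''$. Then $\dim Y_R'\ge c_1R$ for large $R$, with $c_1>0$.

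In a component of $E''$ take the largest interval $[t_1,t_2]$ with $|\sin R't_1|=|\sin R't_2|=1$. On the boundary of the rectangle $[t_1,t_2]+i[-1,1]$ we have $|\sin R't|\ge\frac14e^{R'|\operatorname{Im}t|}$.

For a unit vector $y\in Y_R'$, the function $y(t)/\sin R't$ is holomorphic in this rectangle. By (7), its modulus is at most $e^{o(R)}$ on the vertical sides and $e^{-\eta R+o(R)}$ on the horizontal ones. At the points of $E'$ in the rectangle, the harmonic measure of the horizontal sides is bounded below uniformly for large $R$. The two-constants theorem gives $|y|\le e^{-c_2R}$ on $E'$, with $c_2>0$.

*Step 4.* The shift $Sy=y(\cdot+T)$ is a contraction of $Y_R$. By (6), its norm on $Y_R'$ is at most $Ce^{-c_2R}$. Hadamard's inequality, in an orthonormal basis beginning with a basis of $Y'_R$, gives
$$
|\det S|\le(Ce^{-c_2R})^{c_1R}.
$$
But the eigenvalues of $S$ are $e^{-\mu_kT}$, so $|\det S|\ge e^{-Tr^2}=e^{-o(R^2)}$. This is a contradiction. ∎

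By [15, Theorem 4.2], the generalized eigenvectors of $\mathcal A$ are complete in $M_2$ if and only if $\alpha=n$. Completeness therefore has a direct meaning for control.

**Corollary 1.** *A spectrally controllable system (1) has a complete set of generalized eigenvectors if and only if $\bar\ell=n$.*

## 4 Symbols and the lower bound for the action time

Let $0=h_0<\dots<h_m=1$, and consider operators
$$
Lf=\sum_{j=0}^mB_jf(-h_j)+\int_0^1K(s)f(-s)\,ds,\qquad K(s)=K_j(s)+(s-h_j)^{-1/2}\tilde K_j(s)\ \text{ on }(h_j,h_{j+1}), \tag{8}
$$
where $K_j,\tilde K_j\in C^\infty[h_j,h_{j+1}]$. We record the singularities of $p$ by formal series.

Let $\mathbb F$ be the field of formal series $\sum_{s\le s_0}c_s\lambda^s$ with $s\in\frac12\mathbb Z$ and real $c_s$. Let $\mathbb K$ be its subfield with integer exponents. A *symbol* is a finite sum $\sum_{\sigma\in\Sigma}a_\sigma e^{-\sigma\lambda}$ with $\Sigma\subset[0,\infty)$ and $a_\sigma=\sum_sa_{\sigma,s}\lambda^s\in\mathbb F$. The *order* of a series or a symbol is the largest exponent $s$ occurring in it.

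Let $e_s$ be the distribution supported in $[0,\infty)$ with $\hat e_s=\lambda^s$. Thus $e_s=t_+^{-s-1}/\Gamma(-s)$ for $s<0$. A compactly supported distribution $a$ has the above symbol, denoted $[a]$, if
$$
a-\sum_{\sigma\in\Sigma}\ \sum_{s\ge-k-1}a_{\sigma,s}\,e_s(\cdot-\sigma)\in C^k(\mathbb R)\quad\text{for every }k\ge0.
$$
The definition, the identity $e_s*e_{s'}=e_{s+s'}$ and Borel's lemma give the following facts.

* Symbols multiply under convolution, and $[a]=0$ if and only if $a$ is smooth.
* For any $\eta>0$, every symbol belongs to a distribution supported in $\Sigma+[0,\eta]$.
* A distribution whose symbol has order at most $0$ is a finite measure.
* A distribution with a symbol is smooth off $\Sigma$, and smooth up to each point of $\Sigma$ from the left.

For (8), Taylor's formula shows that the entries of $P$ have symbols. Hence so does $p$, and we write $[p]=\sum p_\sigma e^{-\sigma\lambda}$. This symbol has order $n$, and $p_0$ has leading term $\lambda^n$. If $A_{-1}=0$, then $\operatorname{ord}p_\sigma\le n-1$ for $\sigma>0$.

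**Definition 4.** The system (1), (8) is *non-degenerate* if $p_\alpha\ne0$, that is, if $p$ is not smooth at the right end of its support.

This holds if all $\tilde K_j$ vanish and all $K_j$ are analytic on their closed intervals, because $p$ is then piecewise analytic apart from derivatives of point masses. In particular, it holds for all systems with only point delays. It also holds if $A_{-1}=0$ and $\det B_m\ne0$, because the leading term of $p_n$ is then $\det(-B_m)$.

**Lemma 2.** *Let (2) and (8) hold. Suppose that $\lambda^{-n}[p]=Q\tilde Q$, where both symbols have order at most $0$. Suppose also that $Q=\sum_{\sigma\in\Sigma}Q_\sigma e^{-\sigma\lambda}$ has nonzero coefficients in $\mathbb K$, with $\min\Sigma=0$ and $\max\Sigma=\beta$. Then $\ell\ge\beta$.*

*Proof.* Let $\beta>0$. Let $f$ be a path of Brownian motion on $[0,\beta]$, extended by zero. We show that, almost surely, no $u\sim f$ supported in $[\beta,\infty)$ satisfies $|\{u\ne0\}|<\beta$. By Remark 1 this suffices.

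Suppose such a $u$ exists, and write $u-f=p*\phi$. Choose finite measures $q,\tilde q$ on $[0,\infty)$ with symbols $Q,\tilde Q$. The function $v=\tilde q*\phi^{(n)}\in L^2$ is supported in some $[0,T]$, and $q*v-(u-f)$ is smooth. The set $Z=\{t\in(0,T+\beta):u(t)=0\}$ satisfies $|Z|>T$.

*Step 1.* The group generated by $\Sigma$ is free abelian of finite rank. Take a cube $\Phi$ in this group so large that $\Phi'=\Phi-\Sigma$ satisfies $T\,\#\Phi'<|Z|\,\#\Phi$. For $\theta\in\mathbb R$ put
$$
X(\theta)=\{\mu\in\Phi:\theta+\mu\in Z\},\qquad Y(\theta)=\{\nu\in\Phi':\theta+\nu\in(0,T)\}.
$$
Then $\int\#X\,d\theta=|Z|\,\#\Phi>\int\#Y\,d\theta$. So on some set $\Theta$ of positive measure, $X$ and $Y$ are constant and $\#X>\#Y$.

Shrinking $\Theta$, we may place it in an open interval $U$ with rational endpoints whose translates $U+\nu$, $\nu\in\Phi'$, are disjoint and avoid $0,\beta,T$. Put $X_0=\{\mu\in X:U+\mu\subset(0,\beta)\}$. Then $f=0$ on $U+\mu$ for $\mu\in X\setminus X_0$, and $v=0$ on $U+\nu$ for $\nu\in\Phi'\setminus Y$.

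*Step 2.* Set $Q_\sigma=0$ for $\sigma\notin\Sigma$. Since $\#X>\#Y$, there are $c_\mu\in\mathbb K$ of order at most $0$, not all zero, such that
$$
\sum_{\mu\in X}c_\mu Q_{\mu-\nu}=0,\qquad\nu\in Y. \tag{9}
$$
We fix one such solution for each possible pair $(X,Y)$, independently of $f$.

The least $\mu$ with $c_\mu\neq0$ lies in $X_0$. Otherwise $\nu=\mu-\beta$ would lie in $Y$, and the corresponding equation (9) would read $c_\mu Q_\beta=0$.

Put $k=-\max_{\mu\in X_0}\operatorname{ord}c_\mu\ge0$. Let $C_\mu$ and $R_\sigma$ be the polynomial parts of $\lambda^kc_\mu$ and $\lambda^kQ_\sigma$. They have degree at most $k$. For $\mu\in X_0$ the $C_\mu$ are constants, not all zero. Taking a polynomial part makes an error of order at most $-1$, so (9) gives
$$
\deg\sum_{\mu\in X}C_\mu R_{\mu-\nu}\le k-1,\qquad \nu\in Y. \tag{10}
$$

*Step 3.* Let $V=e_{-k}*v\in H^k_{\rm loc}$. The derivative of order $k+1$ of $q-\sum_\sigma R_\sigma(\partial)e_{-k}(\cdot-\sigma)$ is a locally finite measure. Also, $V$ is a polynomial on $U+\nu$ for $\nu\in\Phi'\setminus Y$. Hence, for $\mu\in X$ and almost all $\theta\in\Theta$,
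$$
-f(\theta+\mu)=\sum_{\nu\in Y}R_{\mu-\nu}(\partial)V(\theta+\nu)+g_\mu(\theta),\qquad g_\mu\in H^{k+1}(U). \tag{11}
$$

The derivative of an $H^1$ function vanishes almost everywhere on its zero set. Thus $g|_\Theta\mapsto g'|_\Theta$, for $g\in H^1(U)$, is a well-defined linear map on a subspace of $L^2(\Theta)$. Extend it algebraically to a linear map $\mathsf d$ of $L^2(\Theta)$ into itself. Then $\mathsf d^j(g|_\Theta)=g^{(j)}|_\Theta$ for $g\in H^j(U)$, so we may replace $\partial$ by $\mathsf d$ in (11).

Apply $C_\mu(\mathsf d)$ to (11) and sum over $\mu$. By (10), the function
$$
\zeta(\theta)=\sum_{\mu\in X_0}C_\mu f(\theta+\mu)
$$
coincides almost everywhere on $\Theta$ with a function from $H^1(U)$.

*Step 4.* Put
$$
m_\varepsilon(\theta)=\varepsilon^{-1}\big|\{s\in(0,\varepsilon):|\zeta(\theta+s)-\zeta(\theta)|\le s^{3/4}\}\big|.
$$
By Step 3 and Lebesgue's density theorem, $m_\varepsilon\to1$ almost everywhere on $\Theta$.

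On the other hand, for fixed $(X,Y,U)$ the increments of $\zeta$ on $U$ are Gaussian with variance $s\sum_{X_0}C_\mu^2$. Thus $\mathbb E\,m_\varepsilon(\theta)=O(\varepsilon^{1/4})$. By Fatou's lemma and Fubini's theorem, almost surely $\liminf_jm_{1/j}=0$ almost everywhere on $U$. There are only countably many triples $(X,Y,U)$, so almost every $f$ gives a contradiction. ∎

Taking $Q=\lambda^{-n}[p]$ and $\tilde Q=1$, we obtain the following result. The delays need not be commensurate, and $A_{-1}$ is arbitrary.

**Theorem 2.** *Let the system (1), (8) be spectrally controllable and non-degenerate, with all $\tilde K_j=0$. Then $\ell=\bar\ell=\alpha$.*

## 5 The main result

From now on $A_{-1}=0$. We first reduce the construction of universal sets to an approximation property. Fix an interval $W=(0,\alpha')$ with $\alpha'>\alpha$, a number $T\ge\alpha'$, and an open, possibly empty, interval $J\subset(0,T)$.

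**(A)** For every rational $\gamma\in(0,1)$, every $\eta>0$ and every finite set $\mathcal N\subset L^2(W)$, there is an open set $E\subset(0,T)$ with $|E|\le\gamma T$ such that each $f\in\mathcal N$ can be written as
$$
f=u+g+p*\phi,\qquad \|u\|<\gamma^{-1/2}\|f\|+\eta,\qquad\|g\|<\eta, \tag{12}
$$
where $u\in L^2(E\cup J)$, $g\in L^2(W)$ and $\phi\in C_c^\infty(\mathbb R)$.

The error $g$ lies in the same interval as $f$, and the cost stays bounded as $\eta\to0$. These two features allow an iteration in finite time.

**Lemma 3.** *If (A) holds, the system admits universal sets of measure $|J|$.*

*Proof.* By Lemma 1(c), there is a compact set $\mathcal K\subset L^2(W)$ such that every element of the unit ball of $L^2(-T_0,0)$ is equivalent to an element of $\mathcal K$.

Choose decreasing rational $\gamma_j\in(0,1)$ with $T\sum\gamma_j<\varepsilon$. Put $\eta_j=2^{-j}\gamma_{j+1}^{1/2}$, and fix a finite $\eta_j$-net of $\mathcal K$ for each $j\ge1$. For $f\in\mathcal K$ let $f_j$ be a nearest point of the $j$-th net, and put $f_0=g_0=0$. Using (A) with $\gamma_j,\eta_j$, define inductively
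$$
f_j-f_{j-1}+g_{j-1}\sim u_j+g_j,\qquad u_j\in L^2(E_j\cup J).
$$
For each $j$ the left side takes finitely many values as $f$ ranges over $\mathcal K$. Hence one set $E_j$ serves for all $f$.

For $j\ge2$ the left side has norm at most $3\eta_{j-1}$, so $\|u_j\|\le3\cdot2^{1-j}+\eta_j$. Therefore $u=\sum u_j$ converges in $L^2(0,T)$. Passing to the limit in $f_j\sim u_1+\dots+u_j+g_j$, we get $f\sim u$.

The control $u$ vanishes outside the open set $J\cup\bigcup E_j$, whose measure is less than $|J|+\varepsilon$. Translate by $T_0$ and apply Lemma 1(b). This gives the assertion with $T_1=T+n$. ∎

Assume now that all $h_j$ in (8) are multiples of $h>0$ and that the system is non-degenerate. Then $[p]$ is a polynomial in $w=e^{-h\lambda}$ over $\mathbb F$, of degree $d=\alpha/h$. Let a bar denote the automorphism $\lambda^{1/2}\mapsto-\lambda^{1/2}$ of $\mathbb F$, applied to coefficients. Its fixed field is $\mathbb K$. Put
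$$
d_0=\deg_w\gcd\big([p],\overline{[p]}\big).
$$

**Theorem 3.** *Let $A_{-1}=0$, let $L$ have the form (8) with all $h_j\in h\mathbb Z$, and let the system be non-degenerate. Then it admits universal sets of measure $d_0h$. If it is also spectrally controllable, then*
$$
\ell=d_0h,\qquad\bar\ell=dh.
$$

*Proof.* The case $d=0$ follows from Lemma 1, so let $d\ge1$.

*Step 1.* The monic greatest common divisor is invariant under the bar, so it lies in $\mathbb K[w]$. Multiply it by an integer power of $\lambda$ to get a polynomial $Q$ of order $0$. Its constant term is nonzero, since $p_0\ne0$.

By Gauss's lemma the order is additive on $\mathbb F[w]$, so $\lambda^{-n}[p]/Q$ also has order $0$. Under (2), Lemma 2 gives $\ell\ge d_0h$, and Theorem 1 gives $\bar\ell=dh$. It remains to prove (A) with $W=(0,\alpha+h)$ and $|J|=d_0h$. This will not use (2).

*Step 2.* Write $[p]=QG$. The polynomials $G$ and $\bar G$ are coprime. Given $a\in\mathbb F[w]$, write $a=Qa_1+r$ with $\deg r<d_0$, and choose $x\in\mathbb F[w]$ with $x\bar G\equiv a_1\pmod G$. Then
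$$
a\equiv q+r\pmod{[p]},\qquad q=Q\,(x\bar G+\bar xG)\in\mathbb K[w].
$$
Apply this to the elements $w^j$ and $\lambda^{1/2}w^j$, $0\le j<d$, and extend by $\mathbb K$-linearity. Every $a$ of degree less than $d$ then has such a representation with the orders of $q$ and $r$ at most $\operatorname{ord}a+C$, where $C$ does not depend on $a$.

Modulo $[p]$ we have $w^{-1}\equiv-\sum_{j=1}^dp_{jh}\,p_0^{-1}w^{j-1}$, and this polynomial has order at most $-1$. So, in the basis $1,\dots,w^{d-1}$, multiplication by $w^{-1}$ is a constant nilpotent matrix plus a matrix of order at most $-1$. Its $d$-th power has order at most $-1$. Consequently the order of the remainder of $\lambda^sw^{j-M}$ modulo $[p]$ tends to $-\infty$ as $M\to\infty$.

We can therefore fix $M$ such that, for $0\le j\le d$ and $s\in\{0,\frac12\}$,
$$
\lambda^sw^j=w^Mq_{js}+w^Mr_{js}+[p]\,c_{js}. \tag{13}
$$
Here $q_{js}\in\mathbb K[w]$, $r_{js},c_{js}\in\mathbb F[w]$, $\deg r_{js}<d_0$, and $q_{js},r_{js}$ have order at most $-1$.

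Let $D\ge M+d_0$ be an integer bounding the degrees of all terms in (13). Put
$$
T=(D+1)h,\qquad J=(Mh,(M+d_0)h).
$$
These depend only on $[p]$ and $h$.

*Step 3.* We show that smooth functions can be moved back to $W$. For every $T'$ there are $k\ge1$ and $C$ such that every smooth $g$ supported in $[0,T']$ has the form
$$
g=\tilde g+p*\phi,\qquad \tilde g\in L^2(W),\quad\phi\in C_c^\infty,\quad\|\tilde g\|\le C\|g\|_{C^{k-1}}. \tag{14}
$$

Consider $\check p(t)=p(\alpha-t)$. Near $0$ it is a combination of derivatives of $\delta$ and of a function that is zero for $t<0$ and smooth for $t\ge0$. By non-degeneracy, $\check p$ is not smooth at $0$. Hence, for some integer $l$ and some $c\ne0$,
$$
c\,e_l*\check p=\delta-\kappa_1-\kappa_2,
$$
where $\kappa_1$ is a bounded function supported in $[0,h/2]$ and $\kappa_2$ is a distribution supported in $[h/2,\infty)$.

Invert $\delta-\kappa_1$ by the Volterra series. The remaining Neumann series, in powers of $(\delta-\kappa_1)^{-1}*\kappa_2$, is locally finite. Thus $\check p$ has a convolution inverse supported in $[0,\infty)$, and $p$ has one, $p^-$, supported in $(-\infty,-\alpha]$.

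Take a smooth $\chi$ equal to $0$ for $t\le0$ and to $1$ for $t\ge h$, and put $\phi=\chi\,(p^-*g)$. Then
$$
\tilde g=g-p*\phi=p*\big((1-\chi)(p^-*g)\big)
$$
is supported in $[0,\alpha+h]$. The estimate in (14) holds because $p^-$ has finite order on bounded intervals. We fix the $k$ corresponding to $T'=T$.

*Step 4.* Let $\Omega=(0,\gamma)+\mathbb Z$. On $1$-periodic functions let $\partial^{1/2}$ multiply $e^{2\pi i\nu x}$ by the principal value of $(2\pi i\nu)^{1/2}$. We claim that the functions
$$
H=\partial^k\psi_0+\partial^{k+1/2}\psi_{1/2}, \tag{15}
$$
with $\psi_0,\psi_{1/2}$ smooth, periodic and supported in $\Omega$, are dense among the functions of mean zero in $L^2(0,1)$.

Let $y$ be orthogonal to all of them. Then $y^{(k)}$ vanishes on $\Omega$, so it is the periodization of a distribution $Y$ supported in $[\gamma,1]$. Moreover, $\langle Y,\partial^{1/2}\psi\rangle=0$ for every admissible $\psi$. The formula
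$$
\partial^{1/2}\psi(x)=\frac1{\Gamma(-1/2)}\int_0^\infty\big(\psi(x-s)-\psi(x)\big)s^{-3/2}ds
$$
now shows that the function
$$
\Lambda(t)=\sum_{j\ge0}\big\langle Y,(\cdot+j-t)^{-3/2}\big\rangle
$$
vanishes for $0<t<\gamma$. It is holomorphic in $\operatorname{Re}t<\gamma$, so it vanishes there identically. Hence
$$
\langle Y,(\cdot-t)^{-3/2}\rangle=\Lambda(t)-\Lambda(t-1)=0.
$$
Expanding as $t\to-\infty$, we see that all moments of $Y$ vanish. So $Y=0$ and $y$ is constant, which proves the claim.

*Step 5.* Fix $H$ as in (15) and a function
$$
f(t)=\sum_{j=0}^da_j(t-jh),\qquad a_j\in C_c^\infty(0,h). \tag{16}
$$
Let $N\to\infty$ with $Nh\in\mathbb Z$. Put $E_N=\{t\in(0,T):Nt\in\Omega\}$, so that $|E_N|=\gamma T$. We claim that
$$
f\,H(N\cdot)=u_N+g_N+p*\phi_N,\qquad \|u_N\|+\|g_N\|\to0, \tag{17}
$$
with $u_N\in L^2(E_N\cup J)$, $g_N\in L^2(W)$ and $\phi_N\in C_c^\infty$.

Choose $\eta_0>0$ such that $\operatorname{supp}a_j+[0,\eta_0]\subset(0,h)$ for all $j$. Let $\tilde e_s$ be $e_s$ multiplied by a smooth cut-off that equals $1$ near $0$ and vanishes after $\eta_0$. Its Fourier transform is $(i\xi)^s+O(1)$ for $s=0,\frac12$.

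Fix $j$ and $s$. Let $\mathsf r$ and $\mathsf c$ be distributions with symbols $\lambda w^Mr_{js}$ and $\lambda^kc_{js}$, supported within $\eta_0$ to the right of their singular points. Then $\mathsf r$ is a finite measure.

Since $q_{js}\in\mathbb K[w]$, the nonnegative powers of $\lambda$ in $\lambda^kw^Mq_{js}$ form the symbol of a distribution $\mathsf q$ that is a finite combination of $\delta^{(l)}(\cdot-\sigma)$, with $l\le k-1$ and $\sigma\in h\mathbb Z$. Multiplying (13) by $\lambda^k$ gives
$$
\partial^k\tilde e_s(\cdot-jh)=\mathsf q+\partial^{k-1}\mathsf r+p*\mathsf c+\rho. \tag{18}
$$
The symbol of $\rho$ has order at most $-1$, so $\rho$ is a finite measure. All terms are supported in $[0,Dh+\eta_0]$.

Convolve (18) with $\Psi=N^{-k-s}a_j\,\psi_s(N\cdot)$. The four terms on the right behave as follows.

* $\mathsf q*\Psi$ is supported in $E_N$, because $Nh\in\mathbb Z$. Its norm is $O(N^{-1})$.
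* $\mathsf r*\Psi^{(k-1)}$ is supported in $J$. Its norm is $O(N^{-1})$.
* The third term is $p*(\mathsf c*\Psi)$, with $\mathsf c*\Psi\in C_c^\infty$.
* $\rho*\Psi$ is supported in $(0,T)$ and is $O(N^{-1})$ in $C^{k-1}$. We apply (14) to it.

The left side is supported in $W$ and equals
$$
a_j(t-jh)\,(\partial^{k+s}\psi_s)(Nt)+o(1)\quad\text{in }L^2.
$$
To see this, expand $\psi_s$ in its Fourier series. On the mode $e^{2\pi i\nu Nt}$, the Fourier transform of $a_j$ is multiplied by
$$
N^{-k-s}(i\xi+2\pi i\nu N)^k\big((i\xi+2\pi i\nu N)^s+O(1)\big).
$$
This factor tends to $(2\pi i\nu)^{k+s}$ and is bounded by $C(1+|\xi|+|\nu|)^{k+1}$. Dominated convergence applies because $a_j$ and $\psi_s$ are smooth. Summing over $j$ and $s$ proves (17).

*Step 6.* The functions (16) are dense in $L^2(W)$, and an approximation error in $f$ can be added to $g$. It is thus enough to prove (A) for finite sets of such functions. Put $H_0=1-\gamma^{-1}\mathbf 1_\Omega$, which has mean zero, and write
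$$
f=\gamma^{-1}f\,\mathbf 1_{E_N}+f\,H(N\cdot)+f\,(H_0-H)(N\cdot).
$$
As $N\to\infty$, the norms of the first and third terms tend to $\gamma^{-1/2}\|f\|$ and $\|f\|\,\|H_0-H\|_{L^2(0,1)}$. By Step 4, choose $H$ so that the latter is less than $\eta$ for all $f\in\mathcal N$. By (17), condition (12) holds with $E=E_N$ for all $f\in\mathcal N$ and all large $N$. Lemma 3 completes the proof. ∎

We turn to systems of the form studied in [3]:
$$
\dot z(t)=A_1z(t-1)+\int_{\theta_0}^0\big[A_2(\theta)\dot z(t+\theta)+A_3(\theta)z(t+\theta)\big]d\theta+bu(t),\qquad-1<\theta_0<0. \tag{19}
$$

**Theorem 4.** *Fix $\theta_0$, $b\ne0$ and an invertible $A_1$. For a residual set of kernels $(A_2,A_3)$ in $L^2(\theta_0,0)$, the system (19) is spectrally controllable and admits universal sets of measure $0$. In particular,*
$$
\ell=0,\qquad\bar\ell=n.
$$
*The same holds for a residual set of $A_3$ when $A_2=0$.*

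*Proof.* *Step 1.* Let $\kappa(\theta)$ be $|\theta|^{1/2}/\Gamma(3/2)$ multiplied by a smooth cut-off that equals $1$ near $0$ and vanishes near $\theta_0$ and to its left. The kernels
$$
A_2\in C_c^\infty(\theta_0,0),\qquad A_3\in\kappa I+C_c^\infty(\theta_0,0)
$$
form a dense set. They give non-degenerate systems of the form (8) with $h=1$, all with the same symbol
$$
[p]=\det\big((\lambda-\lambda^{-3/2})I-wA_1\big).
$$
The roots of $[p]$ and $\overline{[p]}$ are $(\lambda\mp\lambda^{-3/2})/a$, where $a$ runs over the eigenvalues of $A_1$. No root is common, so $d_0=0$. By the proof of Theorem 3, all these systems satisfy (A) with $W=(0,n+1)$, $J=\emptyset$ and the same $T$.

*Step 2.* For every system (19),
$$
p=\det(-A_1)\,\delta(\cdot-n)+p^\flat,\qquad\operatorname{supp}p^\flat\subset[0,n-1+|\theta_0|].
$$
Here $p^\flat$ is a sum of derivatives of order at most $n$ of finite measures that depend continuously on the kernels. Hence $\alpha=n$, and $p^-$ is given by a locally finite Neumann series. Thus (14) holds with $k$ and $C$ locally uniform in the kernels.

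Fix $\gamma,\eta,\mathcal N$. The set of kernels for which the corresponding assertion of (A) holds is open. Indeed, let (12) hold for $p$, and let $\tilde p$ belong to a nearby system. Then
$$
f=u+g+(p-\tilde p)*\phi+\tilde p*\phi.
$$
Since $\phi=\phi_{f-u-g}$ vanishes for $t<0$, the third term is supported in a fixed interval $[0,T']$. It tends to zero in $C^\infty$ as the kernels converge. Applying (14) for $\tilde p$ absorbs it into $g$ and $\phi$.

These open sets are dense by Step 1. Intersect them over rational $\gamma,\eta$ and finite subsets $\mathcal N$ of a countable dense subset of $L^2(W)$. We obtain a residual set on which (A) holds, and Lemma 3 applies there.

*Step 3.* The rank condition for $|\lambda|\le R$ defines an open set of kernels. We check that this set is dense, which is trivial for $n=1$. For $n\ge2$ the condition says that $\Delta(\lambda)$, taken modulo $b$, is an $(n-1)\times n$ matrix of full rank.

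Add $\zeta(\theta)X_1+\zeta(\theta+\varepsilon)X_2$ to $A_3$, where $\zeta\geq0$ is a narrow bump, $\varepsilon>0$ is small, and $X_1,X_2$ are real matrices. For $|\lambda|<R+1$ this changes $\Delta(\lambda)$ by a nonzero multiple of $X_1+e^{-\varepsilon\lambda}X_2$.

For nonreal $\lambda$ these changes fill all complex matrices, where rank deficiency has real codimension $4>2$. For real $\lambda$ they fill all real matrices, where it has codimension $2>1$. By parametric transversality, almost every pair $(X_1,X_2)$ gives full rank throughout the disc. So (2) holds on a residual set, and Theorem 1 gives $\bar\ell=n$ there.

All three steps remain valid with $A_2=0$ fixed. ∎

**Remark 2.** *An arbitrarily small distributed term can reduce the action time from $1$ to $0$.*

Equation (3) is exactly null controllable: continue $z$ linearly to zero and read off $u$ from the equation. Its symbol is $\lambda-c\,\Gamma(3/2)\lambda^{-3/2}-aw$, where $a\in\mathbb K$ has leading term $1$. Thus $d_0=1$ for $c=0$ and $d_0=0$ otherwise. For $c=0$, the proof of Lemma 2 gives a single state that requires measure at least $1$. For every $c$, Theorem 1 shows that a set serving all states has closure of measure at least $1$.

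**Remark 3.** *Every value $\ell=0,1,\dots,n$ occurs for exactly null controllable systems with $\bar\ell=n$.*

With $\kappa$ as above, consider
$$
\dot z_j(t)=z_j(t-1)+c_j\int_{-1}^0\kappa(\theta)z_j(t+\theta)\,d\theta+z_{j+1}(t),\qquad j=1,\dots,n,\quad z_{n+1}=u.
$$
Free solutions are of class $C^n$ after a fixed time. Cutting off $z_1$ sufficiently late and computing $z_2,\dots,z_n,u$ from the equations proves exact null controllability.

Here $[p]=\prod_j(\lambda-c_j\lambda^{-3/2}-w)$. So $\ell$ is the number of common elements of the lists $(c_j)$ and $(-c_j)$, counted with multiplicities. If all $c_j\ge0$, it is the number of zero $c_j$. For $n=2$, the choice $(c_1,c_2)=(1,1)$ gives $\ell=0$, whereas $(1,-1)$ gives $\ell=2$. The action time is therefore not determined by the smoothness of the kernel alone.

**Remark 4.** Theorem 1 covers all kernels in (1), but we do not obtain a formula for $\ell$ in that generality. Theorem 3 does not cover other fractional exponents, incommensurate break points, neutral systems, or the degenerate case $p_\alpha=0$.

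## References

1. Alberti, G.: A Lusin type theorem for gradients. J. Funct. Anal. **100**, 110–118 (1991)
2. Barkhayev, P.: Minimum energy exact null-controllability problem for linear time-delay equations. arXiv:2004.10149 (2020)
3. Barkhayev, P., Rabah, R., Sklyar, G.: Conditions of exact null controllability and the problem of complete stabilizability for time-delay systems. arXiv:1912.00878 (2019)
4. Beliaev, D.B., Havin, V.P.: On the uncertainty principle for M. Riesz potentials. Ark. Mat. **39**, 223–243 (2001)
5. Colonius, F.: On approximate and exact null controllability of delay systems. Systems Control Lett. **5**, 209–211 (1984)
6. Dipierro, S., Savin, O., Valdinoci, E.: All functions are locally $s$-harmonic up to a small error. J. Eur. Math. Soc. **19**, 957–966 (2017)
7. Ghosh, T., Salo, M., Uhlmann, G.: The Calderón problem for the fractional Schrödinger equation. Anal. PDE **13**, 455–475 (2020)
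8. Landau, H.J.: Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. **117**, 37–52 (1967)
9. Levin, B.Ya.: Lectures on Entire Functions. Transl. Math. Monogr. 150, Amer. Math. Soc., Providence (1996)
10. Nagahara, M., Quevedo, D.E., Nešić, D.: Maximum hands-off control: a paradigm of control effort minimization. IEEE Trans. Automat. Control **61**, 735–747 (2016)
11. Olbrot, A.W., Pandolfi, L.: Null controllability of a class of functional-differential systems. Internat. J. Control **47**, 193–208 (1988)
12. Olevskii, A., Ulanovskii, A.: Approximation of discrete functions and size of spectrum. St. Petersburg Math. J. **21**, 1015–1025 (2010)
13. Rabah, R., Sklyar, G.M.: The analysis of exact controllability of neutral-type systems by the moment problem approach. SIAM J. Control Optim. **46**, 2148–2181 (2007)
14. Tamari, D.: A refined classification of semi-groups leading to generalized polynomial rings with a generalized degree concept. Proc. Internat. Congr. Math., Amsterdam (1954)
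15. Verduyn Lunel, S.M., Yakubovich, D.V.: A functional model approach to linear neutral functional-differential equations. Integral Equations Operator Theory **27**, 347–378 (1997)
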